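# Core Stability vs. Participation in Distribution Aggregation: A No-Show Paradox of Factor Exactly Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that *Core Stability* is incompatible with *Participation* when a divisible public resource is allocated under $\ell_1$ (overlap) preferences, and we determine the extent of the conflict. For every $\varepsilon>0$ we construct a profile, with many agents and alternatives, and a bloc of identical agents in it. Every core allocation without the bloc gives its members more than $2-\varepsilon$ times the satisfaction of every core allocation with it. The constant is optimal: under the Lindahl equilibrium rule of Kroer and Peters, no group can more than double the satisfaction of all its members by abstaining. The lower bound also holds for lotteries, for sufficiently close approximations of the core, and for approval-based elections of large committees.

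## 1 Introduction

In distribution aggregation, each agent proposes a division of a public resource among some alternatives, and a rule turns the proposals into one division [14, 21]. Two demands on such a rule concern the agents' reasons to take part at all. No group should do better by leaving with its proportional share of the resource (*Core Stability*), and no agent should do better by staying at home (*Participation*). We ask whether a rule can meet both, and if not, how close it can come.

### 1.1 Preference Modeling

We use the overlap form of $\ell_1$ preferences [16], as do Wagner and Meir [21]. An agent with ideal distribution $x^i$ has satisfaction $\sum_j\min(x^i_j,x_j)$ in allocation $x$. Thus she values an alternative only up to the amount she asked for. This saturation matters for our question: with linear utilities, the Nash Product Rule satisfies both demands [2, 6, 11].

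### 1.2 Two Axiomatic Demands and Their Incompatibility

Wagner and Meir [21] study the Continuous Thiele's Rules, which maximize the sum over agents of a concave function of satisfaction. All these rules satisfy Participation. The Nash rule also satisfies Average Fair Share, but it can leave the core, and they ask which rule finds core allocations. Lindahl equilibria have since supplied such a rule [17]. It is then natural to look for a rule that reaches the core and keeps the incentive to vote that the whole Thiele class provides.

#### 1.2.1 Contribution

We prove that there is no such rule. Following the quantitative approach of [21], we also measure the loss. The *abstention ratio* of a rule is the largest factor by which all members of some group can raise their satisfaction by abstaining together, over all numbers of agents and alternatives.

> **The least abstention ratio of a core stable rule is exactly 2.**

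The main part is the lower bound (Theorem 4). It compares the *entire* cores of two profiles, so it needs no anonymity, neutrality or continuity, and it applies to set-valued rules. The abstainers are identical and form an arbitrarily small fraction of the electorate. The matching upper bound is Theorem 3.

The construction has three further consequences.

- Under every core stable rule, a single abstainer can gain an arbitrarily large multiple of her budget share (Corollary 11).
- There is a constant $\delta>0$ such that Participation is incompatible with the $\delta$-approximate core, even for randomized rules (Corollary 12).
- The factor $2-\varepsilon$ carries over to the core of approval-based elections of large committees (Corollary 13).

### 1.3 Related Work

The no-show paradox was named by Fishburn and Brams [12]. Moulin [18] proved that Condorcet consistency implies it. Randomization circumvents that impossibility [7], whereas it does not circumvent ours. Under $\ell_1$ preferences, efficiency and proportionality are incompatible with strategyproofness [8]. They are compatible with Participation, as the Nash rule shows [21].

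Lindahl equilibria lie in the core [13, 11]. Kroer and Peters [17] compute them by a convex program for capped and separable piecewise-linear concave utilities, which include overlap utilities. The proportional prices selected by that program are studied in [1, 15]. The rule in Section 3 comes from this line of work, and we claim no novelty for Propositions 1 and 2. Our ratio is modeled on the incentive ratio, which Aziz, Lederer and Vollen [4] show to be 2 for *misreporting* under the Nash rule. That rule admits no gain from abstention and is not core stable in our model.

In committee elections the core was defined in [3] and recently shown to be non-empty [5]. Peters and Skowron [19] show that welfarist rules fail it and that PAV approximates it within a factor of 2. Bullinger et al. [9] show that scoring rules satisfy Participation while a broad class of sequential rules does not. These negative results concern particular classes of rules, whereas ours concerns every selection from the core.

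Our proof uses two classical ideas: the worst-off members of each class form the blocking coalition [10], and competition holds the long side of a market close to its outside option [20].

## 2 Preliminaries

There are agents $[n]$ and alternatives $[m]$. For $z\in\mathbb R^m_+$ let $|z|=\sum_jz_j$, and let $\Delta^m=\{z\in\mathbb R^m_+:|z|=1\}$ be the set of *allocations*. A *profile* $\vec x=(x^1,\dots,x^n)$ lists the agents' ideal allocations, and $\vec x_{-D}$ is the profile without the agents in $D$. The *satisfaction* of agent $i$ in $z\in\mathbb R^m_+$ is
$$\pi^i_z=\sum_j\min(x^i_j,z_j).$$
For numbers $a_i$ indexed by agents we write $a(S)=\sum_{i\in S}a_i$.

### 2.1 Aggregation Rules and Their Properties

An *aggregation rule* $F$ assigns an allocation to every profile, for all $n$ and $m$. It has one of the first three properties below if all its outputs do.

- *Core Stability* (**CS**): there are no non-empty $S\subseteq[n]$ and $z\in\mathbb R^m_+$ with $|z|\le|S|/n$ such that $\pi^i_z\ge\pi^i_x$ for all $i\in S$, with some inequality strict. The case $S=[n]$ is *Efficiency* (**EFF**).
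- *Weak Core Stability* (**WCS**): there are no such $S$ and $z$ with all inequalities strict. **CS** implies **WCS**, and **WCS** implies $\pi^i_x\ge1/n$ for all $i$.
- *Average Fair Share* (**AFS**): if $|S|/n\ge\alpha>0$ and $\sum_j\min_{i\in S}x^i_j\ge\alpha$, then the average of $\pi^i_x$ over $S$ is at least $\alpha$.
- *Participation* (**PAR**): $\pi^i_{F(\vec x)}\ge\pi^i_{F(\vec x_{-i})}$ for every agent $i$ of every profile with $n\ge2$.

**Definition 1 (Abstention Ratio).** For a rule $F$ satisfying **WCS**, let
$$\mathbf{AR}(F)=\sup_{\vec x}\ \max_{\emptyset\ne D\subsetneq[n]}\ \min_{i\in D}\ \frac{\pi^i_{F(\vec x_{-D})}}{\pi^i_{F(\vec x)}},$$
where the supremum is over all profiles with at least two agents.

## 3 The Lindahl Rule

### 3.1 Equilibrium Allocations

It is convenient to view vectors as sets. Let $\Omega=[m]\times(0,1]$, with Lebesgue measure on each copy of $(0,1]$. For $z\in[0,1]^m$ let $\langle z\rangle=\{(j,r)\in\Omega:r\le z_j\}$, and put $A_i=\langle x^i\rangle$. Then $|A_i|=1$ and $\pi^i_z=|A_i\cap\langle z\rangle|$. Given positive prices $p_1,\dots,p_n$, let
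$$P(\xi)=\sum_{i:\,\xi\in A_i}p_i\qquad(\xi\in\Omega).$$

**Definition 2.** A pair $(x,p)$, with $X=\langle x\rangle$, is an *equilibrium* if

- **(E1)** $P\ge1$ on $X$, and $P\le1$ outside $X$;
- **(E2)** $\int_{A_i\cap X}p_i/P=1/n$ for every agent $i$.

A *Lindahl rule* outputs the allocation of an arbitrary equilibrium.

Thus the supporters of a funded point share its cost in proportion to their prices, and every agent spends $1/n$. Summing (E2) over the agents gives $|x|=1$. We prove the next two propositions to keep the paper self-contained; see [17, 1, 15].

**Proposition 1.** *Every profile has an equilibrium.*

*Proof.* If all $x^i$ coincide, take $x=x^1$ and $p_i=1/n$. Otherwise $|\bigcup_iA_i|>1$. Cut this union into maximal intervals $I$, each within one alternative, on which the set $N_I$ of agents with $\xi\in A_i$ is constant. Consider the convex function
$$\Phi(\lambda)=\sum_I|I|\max\Big(0,\ \ln\sum_{i\in N_I}e^{\lambda_i}\Big)-\frac1n\sum_i\lambda_i .$$
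It is at least
$$\Phi_0(\lambda)=\sum_I|I|\max\big(0,\max_{i\in N_I}\lambda_i\big)-\frac1n\sum_i\lambda_i\ \ge\ \max\big(0,\max_i\lambda_i\big)-\frac1n\sum_i\lambda_i .$$
The last expression is positive unless all $\lambda_i$ equal some $c\ge0$, in which case $\Phi_0(\lambda)=c\,(|\bigcup_iA_i|-1)$. So $\Phi_0$ is continuous, positively homogeneous, and positive away from $0$. Hence $\Phi$ attains a minimum at some $\lambda$.

Put $p_i=e^{\lambda_i}$. Since $0\in\partial\Phi(\lambda)$, there are $\theta_I\in[0,1]$, equal to $1$ where $P>1$ and to $0$ where $P<1$, such that
$$\sum_{I:\,i\in N_I}\theta_I|I|\,\frac{p_i}{P(I)}=\frac1n\quad\text{for all }i.$$
Along one alternative the sets $N_I$ strictly shrink, so $P(I)$ strictly decreases. The values $\theta_I$ there consist of ones, then at most one fraction, then zeros. Let $x_j$ be the sum of $\theta_I|I|$ over the intervals of $j$. Then $\langle x\rangle$ contains a $\theta_I$ fraction of each $I$, and (E1) and (E2) hold. ∎

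### 3.2 Axiomatic Properties of the Lindahl Rule

**Proposition 2.** *Every Lindahl rule satisfies **CS**, **EFF** and **AFS**.*

*Proof.* Let $c_i=p_i\mathbf 1_{A_i}/\max(1,P)$. Then $\sum_ic_i\le1$ and $\int_Xc_i=1/n$. Also $c_i\le p_i$ on $A_i\cap X$ and $c_i=p_i$ on $A_i\setminus X$. Hence
$$\int_{\langle z\rangle}c_i\ \ge\ \frac1n+p_i(\pi^i_z-\pi^i_x).$$
If $z$ weakly improves all of $S$ and strictly improves one member, summing over $S$ gives $|z|>|S|/n$. This proves **CS** and **EFF**.

Let $S$ and $\alpha$ be as in **AFS**. If $\bigcap_{i\in S}A_i\subseteq X$ we are done. Otherwise $p(S)\le1$ by (E1). By (E2), $p_i\ge1/(n\pi^i_x)$, so $\sum_{i\in S}1/\pi^i_x\le n$. The harmonic mean of the satisfactions in $S$, and hence their average, is at least $|S|/n$. ∎

We now bound the gain from abstention. The proof compares the agents' payments in two equilibria, weighting each agent by a function of the change in her price.

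**Theorem 3.** *Let $\emptyset\ne D\subsetneq[n]$. Let $(y,q)$ be an equilibrium of $\vec x$ and $(x,p)$ an equilibrium of $\vec x_{-D}$. Then*
$$\sum_{i\in D}q_i\,\pi^i_x\ \le\ 2\sum_{i\in D}q_i\,\pi^i_y .$$
*In particular, every Lindahl rule has abstention ratio at most $2$.*

*Proof.* Let $H=[n]\setminus D$, $X=\langle x\rangle$ and $Y=\langle y\rangle$. Let $P$ and $Q$ be the total price functions of $p$ and $q$, and split $Q=Q_H+Q_D$ into the contributions of $H$ and $D$. For $i\in H$ let $r_i=q_i/p_i$. Define
$$h(r)=\frac{1-r}{\max(1,r)}\qquad(r>0).$$
This function is decreasing and convex. It satisfies $h\le1$ and $1-r\le h(r)\le1/r-1$. On $X$ and on $Y$ respectively, put
$$\varphi=\frac1P\sum_{i\in H}p_ih(r_i)\mathbf 1_{A_i},\qquad \psi=\frac1Q\sum_{i\in H}q_ih(r_i)\mathbf 1_{A_i}.$$
By (E2) for both equilibria,
$$\int_X\varphi-\int_Y\psi=\sum_{i\in H}h(r_i)\Big(\frac1{|H|}-\frac1n\Big)\le\frac{|D|}n=\int_Y\frac{Q_D}Q .$$
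The theorem therefore follows by integrating the pointwise inequality
$$Q_D\,(\mathbf 1_X-2\cdot\mathbf 1_Y)\ \le\ \mathbf 1_X\,\varphi-\mathbf 1_Y\Big(\psi+\frac{Q_D}Q\Big),\tag{1}$$
which we now prove. Outside $X\cup Y$ both sides vanish. At a point $\xi\in X$, let $\mathbb E$ denote the average over $i\in H$ with weights $p_i\mathbf 1_{A_i}(\xi)/P(\xi)$. Then $\varphi=\mathbb E[h(r)]$ and $\mathbb E[r]=Q_H/P\le Q_H$.

*On $X\setminus Y$* we have $Q\le1$. So $\varphi\ge1-\mathbb E[r]\ge1-Q_H\ge Q_D$.

*On $Y\setminus X$* we have $P\le1\le Q$. Since $q_ih(r_i)\le p_i-q_i$, we get $\psi\le(P-Q_H)/Q\le Q_D/Q$. So $\psi+Q_D/Q\le2Q_D$.

*On $X\cap Y$* we have $P,Q\ge1$. As $h$ is decreasing, Chebyshev's sum inequality gives
$$\psi=\frac PQ\,\mathbb E[r\,h(r)]\le\frac PQ\,\mathbb E[r]\,\varphi=\Big(1-\frac{Q_D}Q\Big)\varphi .$$
By Jensen's inequality, $\varphi\ge h(\mathbb E[r])\ge h(Q)=1/Q-1$. Therefore
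$$\varphi-\psi-\frac{Q_D}Q\ \ge\ \frac{Q_D}Q(\varphi-1)\ \ge\ Q_D\Big(\frac1{Q^2}-\frac2Q\Big)\ \ge\ -Q_D .$$
This proves (1) in all cases. ∎

## 4 Core Stability vs. Participation

The core usually contains much more than the Lindahl allocations, so one might hope that a different selection does better. Our main result shows that none does.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are a profile $\vec x$, a non-empty set $D$ of fewer than $\varepsilon n$ identical agents, and a number $\theta>0$ such that, for $i\in D$:*

1. *every allocation $y$ satisfying **WCS** for $\vec x$ has $\pi^i_y<\theta$;*
2. *every allocation $x$ satisfying **WCS** for $\vec x_{-D}$ has $\pi^i_x>(2-\varepsilon)\theta$.*

### 4.1 The Profile

In Sections 4.1–4.4 we multiply all amounts by $n$, the number of agents in $\vec x$. The budget is then $n$ in both profiles.

Fix an even integer $L\ge64$. Integers $t$ and $N$ will be chosen below. Put
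$$K=Lt,\qquad \eta=2L\Big/\binom{3K}{L-1}.$$
There are four groups of agents,
$$|D|=t,\qquad|V|=16K,\qquad|W|=15K,\qquad|B|=N,$$
so $n=N+31K+t$. Each alternative has a set of *supporters* and a *cap*. An agent's ideal allocation equals the cap on each alternative she supports, and is zero elsewhere. There is one alternative for every supporter set described in the table.

| Kind | Supporters | Cap |
|---|---|---|
| main | all of $B$ | $N$ |
| pure | all of $D$, and $L$ members of $V$ | $15K$ |
| mixed | $L/2$ members of $V$ and $L/2$ members of $W$ | $15K$ |
| guest | one member of $B$ and $L-1$ members of $W$ | $\eta$ |
| private | all of $D$, or one agent outside $D$ | completes the supporters' total to $n$ |

Choose $t\ge32L^3$ so large that
$$\eta\binom{15K}{L-1}\le t\qquad\text{and}\qquad\eta\binom{15K-1}{L-2}\le\frac12 .$$
This is possible because, as $t\to\infty$, the left sides tend to $2L\cdot5^{L-1}$ and to $0$. Then choose $N\ge31Kt$ so large that the caps of all pure and mixed alternatives add up to at most $N/2$.

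The non-private caps of a member of $B$ now total at most $N+t$, and those of any other agent total at most $N$. So the private caps are positive and the profile is well defined.

Let $\omega$ be the budget share of one voting agent. Thus $\omega=1$ in $\vec x$, and $\omega=n/(n-t)$ in $\vec x_{-D}$. In both cases $1\le\omega\le1+1/(31K)\le2$. Put $\mu=n-N-31K\omega$. Then
$$t-1\le\mu\le t\ \text{ in both profiles},\qquad\mu=(\omega-1)N\ \text{ in }\vec x_{-D}.\tag{2}$$

The intuition is as follows. Since $V$ outnumbers $W$ by $K$, about $K$ is spent on pure alternatives in any case. If $D$ abstains, almost all of its share $t$ passes to $B$, which can already afford the main alternative. Each spare unit of $B$ buys $L$ units of guest alternatives, because partners from $W$ pay the rest. This draws $W$ away from the mixed alternatives and pushes $V$ toward the pure ones. So $D$ enjoys about $K+Lt=2K$.

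If $D$ votes, it would like its share to go to $B$ again. But then members of $V$ could block together with $D$. Preventing this uses up almost the whole share, and $D$ is left with about $K$.

### 4.2 Bounds for Both Profiles

Truncating an allocation at the caps changes no satisfaction. We therefore work with the following slightly more general objects.

**Definition 3.** A vector $x\in\mathbb R^m_+$ is *stable* for one of the two profiles if it respects the caps, $|x|\le n$, and no non-empty set $S$ of voting agents has a vector $z$ with $|z|\le\omega|S|$ that strictly improves all its members.

A stable $x$ has the following property, for every set $S$ of voting agents:
$$\pi^i_z\ge\pi^i_x\ \text{ for all }i\in S\quad\Longrightarrow\quad|z|\ge\omega|S|.\tag{$*$}$$
Indeed, if $|z|<\omega|S|\le n$, then every member of $S$ supports an alternative on which $z$ is below the cap. Dividing the unused amount among these alternatives strictly improves all of $S$.

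**Notation 4.** Fix either profile and a stable $x$.

- $N-\Delta$ is the amount on the main alternative.
- $T_1,T_2,T_3$ are the totals on pure, mixed and guest alternatives.
- $J=J_D+J_V+J_W+J_B$ is the total on private alternatives, split by group.
- $U=T_1+J_D$ is the satisfaction of a member of $D$.
- $a_i=\pi^i_x/L$ for $i\in V\cup W$, and $v_b=\pi^b_x-(N-\Delta)\ge0$ for $b\in B$.
- $\alpha_1\le\dots\le\alpha_{16K}$ are the values $a_i$ on $V$, and $\beta_1\le\dots\le\beta_{15K}$ are those on $W$.
- $\alpha=\alpha_{3K}$, $\ \beta=\beta_{3K}$, and $\sigma=\alpha+\beta-2\omega$.
- $E=a(V)+a(W)-31K\omega+4L$.

Up to the small term $4L$, the quantity $E$ measures what $V\cup W$ receives beyond its share. Counting supporters gives
$$a(V)=T_1+\frac{T_2}2+\frac{J_V}L,\qquad a(W)=\frac{T_2}2+\Big(1-\frac1L\Big)T_3+\frac{J_W}L,\qquad v(B)=T_3+J_B.\tag{3}$$
Hence $a(V)+a(W)+v(B)/L\le T_1+T_2+T_3+J/L$. Since $T_1+T_2+T_3+J\le n-N+\Delta$, we obtain
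$$E+\frac{v(B)}L+\frac J2\ \le\ \mu+\Delta+4L.\tag{4}$$

We will use one deviation twice. Let $V'\subseteq V$ and $W'\subseteq W$ have $r\ge L$ members each, and let $f\ge g\ge0$ satisfy $r(f+g)\le15K$. The *$(f,g)$-plan* spreads $2rg$ evenly over the mixed alternatives with supporters in $V'\cup W'$. It also spreads $r(f-g)$ evenly over the pure alternatives whose supporters from $V$ lie in $V'$. It costs $r(f+g)$, so it respects the caps. It gives $Lf$ to each member of $V'$ and $Lg$ to each member of $W'$.

**Lemma 5.** *We have $\alpha_L\ge\omega$ and $\alpha_L+\beta_L\ge2\omega$. Consequently $\sigma\ge0$, $\alpha\ge\omega$, and*
$$E\ \ge\ 12K\sigma+K(\alpha-\omega)\ \ge\ 0,\qquad\beta_L\ \ge\ \omega-E/K.\tag{5}$$

*Proof.* If $\alpha_L<\omega$, the $L$ worst-off members of $V$ violate $(*)$ by putting $L\alpha_L$ on their pure alternative. So $\alpha_L\ge\omega$. If $\alpha_L+\beta_L<2\omega$, then $\beta_L<\alpha_L$, and the $L$ worst-off members of each of $V$ and $W$ violate $(*)$ with the $(\alpha_L,\beta_L)$-plan.

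Now write
$$E=4L+\sum_{k=1}^{15K}(\alpha_k+\beta_k-2\omega)+\sum_{k=15K+1}^{16K}(\alpha_k-\omega).$$
In the first sum, the terms with $k<L$ are at least $-4$, and those with $L\le k\le3K$ are non-negative. The other $12K$ terms are at least $\sigma$. The $K$ terms of the second sum are at least $\alpha-\omega$. This proves the bound on $E$. Finally, $\beta_L\ge2\omega-\alpha_L\ge\omega-(\alpha-\omega)\ge\omega-E/K$. ∎

The next lemma shows that little can be taken from the main alternative.

**Lemma 6.** *We have $\Delta+4L\le t/L$. Consequently*
$$E+\frac{v(B)}L+\frac J2\ \le\ t+\frac tL\ \le\ 2t.\tag{6}$$

*Proof.* By (2), (4) and $E\ge0$, we have $v(B)\le L(2t+\Delta)$. Suppose $\Delta>0$. At most $2v(B)/\Delta$ members of $B$ have $v_b>\Delta/2$. All other members are weakly better off with $N-\Delta/2$ on the main alternative and nothing else. By $(*)$,
$$N-\frac\Delta2\ \ge\ N-\frac{2v(B)}\Delta .$$
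Thus $\Delta^2\le4L(2t+\Delta)$, and so $\Delta\le4L+\sqrt{8Lt}$. This also holds if $\Delta=0$. Since $t\ge32L^3$, each of $8L$ and $\sqrt{8Lt}$ is at most $t/(2L)$. This gives the first claim, and (6) follows from (2) and (4). ∎

We can now tie the satisfaction of $D$ to that of $B$, although the two groups support no common alternative.

**Lemma 7.** *We have $\ K+v(B)-4t\ \le\ U\ \le\ \omega K+v(B)+62t$.*

*Proof.* By Lemma 5,
$$a(V)\ge(16K-L)\,\omega\ge16K\omega-2L,$$
$$a(W)\ge(15K-L)\Big(\omega-\frac EK\Big)\ge15K\omega-2L-15E .$$
Together with $a(V)+a(W)=31K\omega+E-4L$, these give
$$\omega K-E\ \le\ a(V)-a(W)\ \le\ \omega K+31E .$$
By (3),
$$U=a(V)-a(W)+v(B)+\Big[J_D+\frac{J_W-J_V}L-\Big(1-\frac1L\Big)J_B-\frac{v(B)}L\Big].$$
The bracket lies between $-J-v(B)/L$ and $J$. By (6), $E+v(B)/L+J\le4t$ and $31E+J\le62t$. Both bounds follow. ∎

### 4.3 When the Bloc Abstains

**Lemma 8.** *If $x$ is stable for $\vec x_{-D}$, then $U\ge(2-5/L)K$.*

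*Proof.* Let $B'=\{b\in B:v_b\le2L\}$, and let $V'$ and $W'$ be the $3K$ worst-off members of $V$ and of $W$. Put
$$f=\max(\alpha,\beta),\qquad g=\beta-\Big(1-\frac1L\Big)\frac{v(B')}{3K}.$$
By (5) and (6), $\beta\ge\beta_L\ge1-2/L\ge2/3$ and $v(B')\le2K$. So $f\ge g\ge0$. Since $\alpha\ge\omega$ and $\sigma\ge0$, we have $f+\beta\le2\omega+2\sigma$. Hence, by (5) and (6),
$$3K(f+\beta)\ \le\ 6K\omega+E/2\ \le\ 15K.\tag{7}$$

Build a vector $z$ from three parts.

1. Put $N-\Delta$ on the main alternative.
2. For each $b\in B'$, spread $v_b$ evenly over the $\binom{3K}{L-1}$ guest alternatives of $b$ whose other supporters lie in $W'$. Each receives at most $\eta$.
3. Add the $(f,g)$-plan for $V'$ and $W'$, which (7) allows.

Each $b\in B'$ has satisfaction $N-\Delta+v_b$ in $z$, as in $x$. Each member of $V'$ has $Lf\ge L\alpha$. Each member of $W'$ has $Lg+(L-1)v(B')/(3K)=L\beta$. So $(*)$ applies to $B'\cup V'\cup W'$, and
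$$|z|=N-\Delta+\frac{v(B')}L+3K(f+\beta)\ \ge\ \omega\,(|B'|+6K).$$
Every $b\in B\setminus B'$ has $v_b/L>2\ge\omega$. Adding these inequalities, and using (7) and (2), we get
$$\frac{v(B)}L\ \ge\ (\omega-1)N+\Delta-\frac E2\ =\ \mu+\Delta-\frac E2 .$$
Comparison with (4) gives $E/2\le4L$. Thus $v(B)\ge L(t-1-4L)\ge K-t$. Lemma 7 now yields $U\ge2K-5t$. ∎

### 4.4 When the Bloc Votes

**Lemma 9.** *If $x$ is stable for $\vec x$, then $U<(1+14/\sqrt L)K$.*

*Proof.* Here $\omega=1$, and we may assume $U>K$. By (6), $v(B)\le K+t-LE$. So Lemma 7 gives
$$U\ \le\ 2K+63t-LE\ \le\ 3K.\tag{8}$$

Let $r=\lfloor U\rfloor$, so that $K\le r\le3K$, and let $V'$ be the $r$ worst-off members of $V$. Spread the amount $Z=\max(U,r\alpha)$ evenly over the pure alternatives whose supporters from $V$ lie in $V'$. By (5) and (6), $\alpha\le1+2/L$, so $Z\le15K$ and the caps are respected.

Each member of $D$ gets $Z\ge U$, and each member of $V'$ gets $LZ/r\ge L\alpha$. By $(*)$ for $D\cup V'$, we have $Z\ge r+t$. Since $r+t>U$, it follows that $r\alpha\ge r+t$. Therefore, by (5),
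$$E\ \ge\ K(\alpha-1)\ \ge\ \frac{Kt}r\ \ge\ \frac{Kt}U .$$
Substituting in (8) gives $U\le2K+63t-K^2/U$. Equivalently,
$$(U-K)^2\ \le\ 63\,tU\ \le\ \frac{189K^2}L .$$
The claim follows because $189<14^2$. ∎

*Proof of Theorem 4.* The truncation of an allocation satisfying **WCS** is stable. Return to a budget of $1$, and set $\theta=(1+14/\sqrt L)K/n$. Take $L>1/\varepsilon$ so large that
$$2-5/L>(2-\varepsilon)(1+14/\sqrt L).$$
Lemmas 9 and 8 give the two claims, and $|D|/n<1/L<\varepsilon$. ∎

Together with Propositions 1 and 2 and Theorem 3, this settles the trade-off.

**Corollary 10.** *Every rule satisfying **WCS** has $\mathbf{AR}\ge2$. Every Lindahl rule satisfies **CS**, **EFF** and **AFS**, and has $\mathbf{AR}=2$.*

### 4.5 Single Agents, Approximations and Committees

**Corollary 11 (Single agents).** *Let $F$ satisfy **WCS** and let $M>0$. Then some profile with $n'$ agents has an agent whose satisfaction rises by more than $M/n'$ when she alone abstains. In particular, $F$ violates **PAR**.*

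*Proof.* For large $L$, Lemmas 8 and 9 show that the satisfaction of a member of $D$ is at least $Lt/(2n)$ lower in $F(\vec x)$ than in $F(\vec x_{-D})$. Add the $t$ identical members of $D$ one at a time. At some step their common satisfaction, and hence that of the newcomer, drops by at least $L/(2n)$. The number of agents after that step is $n'\ge n/2$, so the drop is at least $L/(4n')$. Take $L>4M$. ∎

For the next result we relax the core in three ways at once.

**Definition 5.** For $\delta\in(0,1)$, an allocation $x$ is in the *$\delta$-core* if there are no non-empty $S$ and $z$ with $|z|\le(1-\delta)|S|/n$ and $\pi^i_z>(1+\delta)\pi^i_x+\delta$ for all $i\in S$.

Agents evaluate a lottery over allocations by expected satisfaction. A lottery is in the $\delta$-core *ex ante* if this condition holds with expected satisfaction in place of $\pi^i_x$. It is in the $\delta$-core *ex post* if its support lies in the $\delta$-core.

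**Corollary 12 (Approximate core and lotteries).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that Theorem 4 holds with the $\delta$-core in place of **WCS**. It also holds for lotteries that are in the $\delta$-core ex ante or ex post. Hence, for some absolute constant $\delta>0$, no deterministic or randomized rule that always selects from the $\delta$-core, in either sense, satisfies **PAR**.*

*Proof.* Fix the two profiles of Theorem 4. Represent a lottery by the expectation of its truncation at the caps. Satisfaction is linear below the caps, so this vector gives every agent her expected satisfaction. All such vectors lie in a compact set.

Suppose that for a sequence $\delta\to0$ there are ex-ante $\delta$-core lotteries violating one of the two strict bounds. Pass to a subsequence on which the violated bound is the same and the vectors converge to some $x$. Then $x$ violates that bound too.

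However, $x$ is stable. If some $z$ affordable to $S$ strictly improved all of $S$ over $x$, then $(1-\delta)z$ would contradict Definition 5 far enough along the sequence. So we have a contradiction to Lemma 8 or Lemma 9.

This proves the ex-ante claim, which includes deterministic allocations. The ex-post claim follows by averaging. For the last statement, take $\varepsilon=1/2$ and add the members of $D$ one at a time. ∎

In an approval-based election, a committee of size $k$ is in the *core* if there are no non-empty set $S$ of voters and set $T$ of at most $k|S|/n$ candidates such that every member of $S$ approves more candidates in $T$ than in the committee [3]. Such a committee always exists [5].

**Corollary 13 (Committees).** *For every $\varepsilon\in(0,1)$ and every sufficiently large $k$, there is an approval-based election with a bloc $D$ of identical voters and the following property. Every core committee of the election without $D$ contains more than $2-\varepsilon$ times as many candidates approved by $D$ as every core committee of the election with $D$.*

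*Proof.* Take the profile and the $\delta$ of Corollary 12, and let $\kappa_j$ be the cap of alternative $j$ when the budget is $1$. Replace $j$ by $\lfloor k\kappa_j\rfloor$ candidates, approved exactly by the supporters of $j$. Since $\sum_j\kappa_j>1$, there are more than $k$ candidates when $k$ is large.

A committee defines an allocation $x$, where $kx_j$ is its number of members from $j$. Voter $i$ approves $k\pi^i_x$ of its members. Suppose that $S$ and $z$ show that $x$ is outside the $\delta$-core. Choose $\lfloor k\min(z_j,\kappa_j)\rfloor$ candidates from each $j$. This set is affordable to $S$, and each $i\in S$ approves at least $k\pi^i_z-m$ of its members. For $k\ge m/\delta$ this exceeds $k\pi^i_x$.

So in both elections, core committees define allocations in the $\delta$-core, and Corollary 12 applies. ∎

## 5 Discussion

The failure of Core Stability among Continuous Thiele's Rules cannot be repaired by passing to a richer class of rules while keeping Participation. A planner must choose between the two demands, and either choice can be made at the cost of a factor of at most 2 in the other.

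| | **EFF** and **AFS** | Core | Abstention |
|---|---|---|---|
| Nash rule | yes | within a factor of 2 | satisfies **PAR** |
| Lindahl rule | yes | exact | ratio 2, optimal for core stable rules |

The core entry for the Nash rule is the continuous version of the bound for PAV in [19]. The proof of Theorem 9 in [21] shows that a Nash allocation $x$ has $\sum_{i:\,x^i_j>x_j}1/\pi^i_x\le n$ for every $j$. So if $|z|\le|S|/n$, then $\sum_{i\in S}(\pi^i_z-\pi^i_x)/\pi^i_x\le n|z|\le|S|$, and some member of $S$ has $\pi^i_z\le2\pi^i_x$.

Three questions remain. First, our constant $\delta$ comes from compactness, and we do not know the best approximation of the core that is compatible with Participation. Second, the factor 2 is approached by a bloc of agents. For a single abstainer we proved a gain of an unbounded multiple of her share, but the optimal multiplicative factor may be less than 2. Third, our profiles have very many alternatives, and the smallest $m$ for which the two demands conflict is unknown.
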